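\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{\bf The Sharp Dimension Range of Maximum-type Alpha Tests in Conditional Factor Models with Rough Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether $N$ assets have zero average alpha over $T$ periods when alphas and loadings change over time. \citet{MFW23} give a Gumbel limit for a maximum-type statistic under smoothness of order above $3/2$, sub-Gaussian errors and $\log N=o(T^{1/4})$. We construct a statistic with the same limit when the coefficient paths have bounded $p$-variation for some $p<2$, the errors have $q>2$ moments, and
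\[
\log N=o\bigl(T^{\min\{1-2/q,\;2/p-1\}}\bigr).
\]
The paths may be nowhere differentiable or have breaks. We assume that the factors satisfy a nondegeneracy condition and that, given the factors, the errors are independent over time and weakly correlated across assets. Under these assumptions the range cannot be enlarged by any test that examines the assets one at a time and whose rejections reflect large average returns. Under the null hypothesis our statistic is also asymptotically independent of every statistic with a bounded Efron--Stein sum, which justifies an adaptive max--sum test.
\end{abstract}

\noindent{\it Keywords:} Alpha tests, Conditional factor model, Dual likelihood, High dimensionality, Incidental parameters, Short-window regression

\section{Introduction}

A factor pricing model is judged by its pricing errors, or alphas. For a few assets with constant loadings, the standard test is that of \citet{GRS89}. When the number of assets $N$ exceeds the number of periods $T$, sum-type tests \citep{PY24} are used against many small alphas, and maximum-type tests \citep{FLLM22} against a few large ones.

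Loadings, however, move over time \citep{LN06,LY11,AK12}. For large panels with time-varying coefficients, \citet{MLST20} built a sum-type test from B-spline residuals. \citet{MFW23} added a maximum-type test, derived its Gumbel limit, and showed that the two statistics are asymptotically independent. They assume coefficient paths of smoothness $r>3/2$, i.i.d.\ sub-Gaussian errors, a correlation matrix with bounded spectrum, and $\log N=o(T^{1/4})$. More recently, \citet{FMW26} allowed serially dependent errors, with the same smoothness and more than eight moments. \citet{ZW26} used spatial signs to handle heavy tails.

The dimension is restricted even when there are no coefficient paths to estimate. Normal calibration of $t$-ratios reaches $\log N=o(T^{1/3})$, and bootstrap calibration reaches $o(T^{1/2})$ \citep{JSW03,FHY07}; see \citet{WGZ26} for recent results with dependent coordinates. For maxima of sums with $q$ envelope moments and a pairwise correlation gap, \citet{CCKK26} show that the sharp exponent for Gaussian approximation is $\min\{1-2/q,1/3\}$, or $\min\{1-2/q,1/2\}$ under symmetry. A conditional factor model adds a further difficulty. Under the null hypothesis only the time average of each alpha vanishes, so the observations have unknown, nonzero means. At a threshold of order $\sqrt{\log N}$, a small error in removing these means changes a tail probability by a large factor.

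We determine how many assets can be tested in this model. Suppose that the coefficient paths have bounded $p$-variation with $p<2$, that the errors have $q>2$ moments, and that the conditions on dependence and on the factors in Section \ref{sec:test} hold. We construct a maximum-type statistic with a Gumbel limit for
\begin{equation}\label{range}
\log N=o(T^{\vartheta}),\qquad \vartheta=\min\{1-2/q,\ 2/p-1\}.
\end{equation}
For H\"older paths of order $r\in(1/2,1]$, the second exponent equals $2r-1$. Thus $8/3$ moments and H\"older order $5/8$ already give the range $T^{1/4}$. For paths of bounded variation, $\vartheta$ exceeds $1/2$ when $q>4$ and tends to one as $q\to\infty$. We also prove that both exponents are sharp among asset-by-asset tests that satisfy a mild nontriviality condition.

The statistic does not estimate the paths consistently. It uses short-window regressions, in the spirit of \citet{LN06}, with windows of bounded average length. The number of regression coefficients is therefore proportional to $T$. We combine the intercepts through a new version of the dual likelihood of \citet{Myk95}, which underlies empirical likelihood \citep{Owen88}. This version is unaffected by local alphas that sum to zero, and it remains a likelihood ratio to any prescribed order. It relies on products of residuals formed from independent subsamples, a device related to higher-order influence functions and cross-fitting \citep{RLTV08,NR18}. The proof of the limit also uses exponential tilting, the Fourier argument of \citet{Stone65}, and a counting scheme like that of \citet{CLX14}.

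Section \ref{sec:max} gives the test, its null limit, its power and the lower bound. Section \ref{sec:adp} combines it with a sum-type test. Section \ref{sec:conc} lists what remains open, and the Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute coordinate, and $\bm 1$ for a vector of ones. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Limits are taken as $(N,T)\to\infty$. The model may change with $(N,T)$, but the constants in the assumptions may not. The constants $C,c_0>0$ may change from line to line.

\section{The Maximum-type Test}\label{sec:max}

\subsection{Econometric Framework and Short-window Regressions}

The excess returns satisfy
\[
R_{it}=\alpha_{it}+\bm\beta_{it}'\bm f_t+e_{it}=\bm z_t'\bm\theta_{it}+e_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,
\]
where $\bm f_t\in\mathbb R^d$ is observed, $d$ is fixed, $\bm z_t=(1,\bm f_t')'$, and $\bm\theta_{it}=(\alpha_{it},\bm\beta_{it}')'$ is nonrandom. Write $\bm f=(\bm f_1,\dots,\bm f_T)$ and $\bm e_t=(e_{1t},\dots,e_{Nt})'$. With $\delta_i^0=T^{-1}\sum_t\alpha_{it}$, the hypotheses are
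\[
H_0:\delta_i^0=0\text{ for all }i\qquad\text{versus}\qquad H_1:\delta_i^0\ne0\text{ for some }i .
\]

Fix an integer $k\ge2$ and a number $m\ge1$. For a set $W$ of dates let $\bm\Gamma_W=\sum_{t\in W}\bm z_t\bm z_t'/\|\bm z_t\|^2$. Starting at $t=1$, cut the sample into consecutive windows. A \emph{main} window ends as soon as $\lambda_{\min}(\bm\Gamma_W)\ge m$. It is followed by $k$ \emph{auxiliary} windows, each of which ends as soon as $\lambda_{\min}(\bm\Gamma_W)\ge1$. These $k+1$ windows form a block, and the procedure is repeated. Leftover dates join the last complete block but enter no regression.

Denote the blocks by $I_1,\dots,I_n$ and their lengths by $D_1,\dots,D_n$. The windows of $I_b$ are $W_{b0},\dots,W_{bk}$, with $W_{b0}$ the main one. If no block can be completed, put $n=1$ and $D_1=T$, and do not reject. The partition depends only on $\bm f$.

In each window we regress $R_{it}$ on $\bm z_t$ with weights $\|\bm z_t\|^{-2}$, and multiply the intercept by the length of the block:
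\[
Y_{ibl}=D_b\sum_{t\in W_{bl}}w_tR_{it},\qquad w_t=\bm\iota'\bm\Gamma_{W_{bl}}^{-1}\bm z_t/\|\bm z_t\|^2,\qquad\bm\iota=(1,0,\dots,0)'.
\]
In every window $W$ the weights satisfy
\begin{equation}\label{weights}
\sum_{t\in W}w_t\bm z_t=\bm\iota,\qquad\sum_{t\in W}w_t^2\|\bm z_t\|^2=\bm\iota'\bm\Gamma_W^{-1}\bm\iota\le1 .
\end{equation}
Each coordinate of $\bm Y_{ib}=(Y_{ib0},\dots,Y_{ibk})'$ is a noisy estimate of $\sum_{t\in I_b}\alpha_{it}$. We estimate $\delta_i^0$ by $\widehat\delta_i=T^{-1}\sum_bY_{ib0}$.

\subsection{The Proposed Test}\label{sec:test}

If $\xi$ has mean zero, then $1+\lambda\xi$ has mean one whatever the law of $\xi$. Dual likelihood multiplies such factors. We cannot take $\xi=Y_{ib0}$, because its mean need not be small under $H_0$. Instead, write
\[
1+z=e^z\sum_{j\ge0}\phi_jz^j,\qquad\phi_j=(-1)^j(1-j)/j!,
\]
and replace each power in the series by a product of differences. For $\bm y=(y_0,\dots,y_k)'$ with $\|\bm y\|_\infty\le1/4$, define
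\[
g(\bm y)=e^{y_0}\Bigl\{1+\sum_{j=2}^k\phi_j\prod_{l=1}^j(y_0-y_l)\Bigr\},\qquad G(\bm y)=\log g(\bm y).
\]
Put $G(\bm y)=0$ when $\|\bm y\|_\infty>1/4$. The expression in braces lies in $[0.82,1.18]$, so $|G|\le1/2$. When both arguments lie in the cube,
\begin{equation}\label{equiv}
G(\bm y+a\bm 1)=G(\bm y)+a .
\end{equation}
Local alphas therefore enter $\sum_bG(\lambda\bm Y_{ib})$ only through their sum. The test statistic is
\[
M_{NT}=\max_{1\le i\le N}\ell_i,
\]
where
\[
\cL_i(\lambda)=\sum_{b=1}^nG(\lambda\bm Y_{ib}),\qquad
\ell_i=2\sup\bigl\{\cL_i(\lambda):\ \cL_i(u\lambda)\ge-1\text{ for all }u\in[0,1]\bigr\}.
\]
The constraint selects the peak of $\cL_i$ near the origin. The value of $\ell_i$ does not depend on the scale of the returns of asset $i$.

In the following assumptions $K$ is a constant, and $\sigma_1,\dots,\sigma_N>0$ are unknown scales.

\begin{assumption}\label{A1}
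For some $p\in[1,2)$, every $i$, and all dates $t_0<t_1<\cdots$, we have $\sum_j\|\bm\theta_{it_j}-\bm\theta_{it_{j-1}}\|^p\le(K\sigma_i)^p$.
\end{assumption}

\begin{assumption}\label{A2}
Given $\bm f$, the vectors $\bm e_1,\dots,\bm e_T$ are independent with mean zero. For some $q>2$, $\var(e_{it}|\bm f)\ge\sigma_i^2$ and $\E(|e_{it}|^q|\bm f)\le K\sigma_i^q$ for all $i,t$.
\end{assumption}

\begin{assumption}\label{A3}
Given $\bm f$, the correlation matrix of each $\bm e_t$ has norm at most $\Lambda_N$, where $\Lambda_N=N^{o(1)}$ is nonrandom. Its off-diagonal entries are at most $\varrho$ in absolute value, for a constant $\varrho<1$.
\end{assumption}

\begin{assumption}\label{A4}
With $s=\min\{q,p/(p-1)\}>2$, we have $\PP(\sum_bD_b^{3s/2}\le KT)\to1$.
\end{assumption}

Assumption \ref{A1} holds with $p=1/r$ for paths that are H\"older of order $r\in(1/2,1]$ with constant $K\sigma_i$. It holds with $p=1$ for Lipschitz paths with breaks of bounded total size, and the break dates may differ across assets. Assumption \ref{A2} allows heteroskedasticity over time and in the factors. Assumption \ref{A3} restricts only second moments, so the squared errors of different assets may be strongly dependent. Assumption \ref{A4} concerns observed quantities, and it follows from standard conditions.

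\begin{lemma}\label{design}
Suppose that $\lambda_{\min}\{\E(\bm z_t\bm z_t'/\|\bm z_t\|^2)\}\ge c_0$ for all $t$. Suppose also that $\{\bm f_t\}$ is strong mixing with coefficients $\varpi(j)\le Cj^{-a}$ for some $a>3s/2-1$. Then Assumption \ref{A4} holds for some $K$.
\end{lemma}

By the Cauchy--Schwarz inequality, the eigenvalue condition follows from Assumption 2.2(i)--(ii) of \citet{MFW23}. The lemma needs no moments of the factors. Its mixing rate can be more demanding than theirs, but it holds for every geometrically mixing process.

Note that $1-2/s$ is the exponent $\vartheta$ in \eqref{range}. Our main result is the following.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A4} hold, that $k\ge s-1$, and that $\log N=o(T^\vartheta)$. Then, for every $y\in\mathbb R$,
\[
\PP_{H_0}\bigl(M_{NT}-2\log N+\log\log N\le y\bigr)\to F(y)=\exp\bigl(-\pi^{-1/2}e^{-y/2}\bigr).
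\]
\end{theorem}

The test at level $\gamma\in(0,1)$ rejects when $P_M=1-F(M_{NT}-2\log N+\log\log N)$ is below $\gamma$. The user need not know $p$ or $q$: for a given $k$, the theorem applies with $q$ replaced by $\min\{q,k+1\}$. The test detects a single alpha of order $\sqrt{\log N/T}$.

\begin{proposition}\label{power}
Under the conditions of Theorem \ref{main}, let $\eta>0$. If
\[
\max_i|\delta_i^0|/\var^{1/2}(\widehat\delta_i|\bm f)\ge(1+\eta)\sqrt{2\log N}
\]
with probability tending to one, then $\PP(P_M<\gamma)\to1$. In particular, this holds if $\max_i|\delta_i^0|/\sigma_i\ge C\sqrt{\log N/T}$ for a sufficiently large constant $C$.
\end{proposition}

\subsection{Sharpness of the Range}

Call a test \emph{asset-by-asset} if it rejects exactly when $\bm R_{i\cdot}=(R_{i1},\dots,R_{iT})'\in\mathcal R_i(\bm f)$ for some $i$. The measurable sets $\mathcal R_i(\bm f)$ are arbitrary. This class includes the maximum of any statistics computed separately for each asset.

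A lower bound must exclude tests that attain their level through noise unrelated to alpha. Let $\PP_0$ be the reference model in which $d=1$, the factors are i.i.d.\ uniform on $\{-1,1\}$, and the $R_{it}$ are i.i.d.\ $N(0,1)$ and independent of $\bm f$. Put $\bar R_i=T^{-1}\sum_tR_{it}$. Call the test \emph{informative} if there are constants $c_1,\pi_0>0$ such that, with $\PP_0$-probability tending to one,
\[
\pi(\bm f):=\sum_{i=1}^N\PP_0\Bigl\{\bm R_{i\cdot}\in\mathcal R_i(\bm f),\ |\bar R_i|\ge c_1\sqrt{\log N/T}\ \Big|\ \bm f\Bigr\}\ge\pi_0 .
\]
That is, a nonvanishing share of the rejections comes from assets with large average returns.

\begin{theorem}\label{lower}
Let $p\in[1,2)$ and $q>2$.

(i) If $\log N=o(T^\vartheta)$ and $k\ge s-1$, the test of Section \ref{sec:test} is asset-by-asset and informative.

(ii) Suppose that $\liminf T^{-\vartheta}\log N>0$. For every informative asset-by-asset test and every $\gamma'<1$, there is a sequence of models satisfying $H_0$ and Assumptions \ref{A1}--\ref{A4} under which the rejection probability is eventually at least $\gamma'$.
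\end{theorem}

Hence an informative asset-by-asset test with asymptotic level $\gamma$ under all these models exists if and only if \eqref{range} holds. The models in (ii) have errors that are independent across assets. For the exponent $1-2/q$ we use rare outliers, following an idea of \citet{BS56}. For $2/p-1$ we use Gaussian errors, loadings that are H\"older of order $1/p$, and independent factors with time-varying means. Such factors are admitted by \citet{MFW23}. When $p\ge2$, the second construction works for every $N\to\infty$, so the restriction $p<2$ is also necessary.

\section{The Adaptive Test}\label{sec:adp}

\subsection{The Sum-type Test}

Let $\widehat U_{NT}$ be the standardized sum-type statistic of \citet{MLST20}. Under $H_0$ and their conditions, they obtain the expansion
\begin{equation}\label{sum}
\widehat U_{NT}=U_{NT}+o_p(1)\stackrel d\to N(0,1),\qquad
U_{NT}=\frac{2}{NT\sigma_{NT}}\sum_{t'<t}h_th_{t'}\bm e_t'\bm e_{t'} ;
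\end{equation}
see also the appendix of \citet{MFW23}. Here the $h_t$ are functions of $\bm f$, and the constant $\sigma_{NT}$ gives $U_{NT}$ unit variance. The associated $p$-value is $P_S=\bar\Phi(\widehat U_{NT})$.

\subsection{Combining the Two Tests}

For a square-integrable function $U$ of $(\bm f,\bm e_1,\dots,\bm e_T)$, define the Efron--Stein sum \citep{ES81}
\[
\mathcal I(U)=\sum_{t=1}^T\E\bigl[\var\{U\,|\,\bm f,(\bm e_{t'})_{t'\ne t}\}\,\big|\,\bm f\bigr].
\]

\begin{theorem}\label{indep}
Assume $H_0$ and the conditions of Theorem \ref{main}. Let $\widehat U=U+o_p(1)$, where $\mathcal I(U)=O_p(1)$, and suppose that $\widehat U$ has a limiting distribution function $F_U$. Then, for every $y$ and every continuity point $u$ of $F_U$,
\[
\PP\bigl(\widehat U\le u,\ M_{NT}-2\log N+\log\log N\le y\bigr)\to F_U(u)F(y).
\]
\end{theorem}

The proof shows that $M_{NT}$ is noise sensitive in the sense of \citet{BKS99}. For the statistic in \eqref{sum} we have $\mathcal I(U_{NT})=2\var(U_{NT}|\bm f)=O_p(1)$. Therefore, whenever \eqref{sum} and the conditions of Theorem \ref{main} hold, Fisher's statistic $-2(\log P_M+\log P_S)$ converges to $\chi^2_4$ under $H_0$. The conditions needed for \eqref{sum} itself are separate, and we do not weaken them.

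\section{Conclusion}\label{sec:conc}

Among informative asset-by-asset tests, the number of assets that can be tested at the correct level is governed by two exponents. One comes from the tails of the errors, and the other from the roughness of the coefficients. A single statistic attains the smaller of the two.

Several questions remain. We assume serial independence, so our results do not cover the dependent errors of \citet{FMW26}. Theorem \ref{indep} concerns the null hypothesis only. The lower bound leaves room for tests that pool information across assets, and for a larger smoothness exponent when the factors are stationary. Finally, the results are asymptotic: we have not optimized the variance of $\widehat\delta_i$ or studied the test in simulations.

\section{Appendix}

We condition on $\bm f$ in Sections \ref{pf:main} and \ref{pf:power}. It suffices there to prove each limit along an arbitrary sequence of factor values for which $\sum_bD_b^{3s/2}\le KT$. All estimates are uniform in the asset indices.

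\subsection{Proof of Theorem \ref{main}}\label{pf:main}

Put $x^2=2\log N-\log\log N+y$. Then $2N\bar\Phi(x)\to\tau=\pi^{-1/2}e^{-y/2}$ and $xT^{1/s-1/2}\to0$. We must show that $\PP(M_{NT}\le x^2)\to e^{-\tau}$.

\medskip\noindent\textbf{Step 1.} \emph{Reduce to an array.}

Let $v_i^2=\var(\sum_bY_{ib0})$. By \eqref{weights}, $1/D_b\le\sum_{t\in W_{bl}}w_t^2\le1$, and hence $\sigma_i^2T\le v_i^2\le C\sigma_i^2T$. Dividing $Y_{ibl}$ by $v_i$ leaves $\ell_i$ unchanged, and we do so from now on. Let $\bar{\bm\theta}_{ib}$ be the average of $\bm\theta_{it}$ over $I_b$. Then $Y_{ibl}=\mu_{ib}+\rho_{ibl}+\xi_{ibl}$, where
\[
\mu_{ib}=\frac1{v_i}\sum_{t\in I_b}\alpha_{it},\quad
\rho_{ibl}=\frac{D_b}{v_i}\sum_{t\in W_{bl}}w_t\bm z_t'(\bm\theta_{it}-\bar{\bm\theta}_{ib}),\quad
\xi_{ibl}=\frac{D_b}{v_i}\sum_{t\in W_{bl}}w_te_{it}.
\]
The vectors $\bm\xi_{bl}=(\xi_{ibl})_{i\le N}$ are centered and independent over $(b,l)$.

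Let $o_{ib}=\max_{t,t'\in I_b}\|\bm\theta_{it}-\bm\theta_{it'}\|$. By \eqref{weights}, $|\rho_{ibl}|\le D_b^{3/2}o_{ib}/v_i$. Since $s/(s-1)\ge p$, H\"older's inequality gives
\[
\sum_b|\rho_{ibl}|\le v_i^{-1}\Bigl(\sum_bD_b^{3s/2}\Bigr)^{1/s}\Bigl(\sum_bo_{ib}^p\Bigr)^{1/p}\le CT^{1/s-1/2}.
\]
Under $H_0$ we have $|\alpha_{it}|\le K\sigma_i$, and also $\max_bD_b\le CT^{1/s}$. Thus
\begin{equation}\tag{A.1}\label{B1}
\sum_b\mu_{ib}=0,\qquad x\max_b|\mu_{ib}|\to0,\qquad x\sum_{b,l}|\rho_{ibl}|\to0 .
\end{equation}
The Marcinkiewicz--Zygmund inequality gives $\E|\xi_{ibl}|^s\le C(D_b/\sqrt T)^s$, so
\begin{equation}\tag{A.2}\label{B2}
\sum_b\E\xi_{ib0}^2=1,\qquad\sum_{b,l}\E\xi_{ibl}^2\le C,\qquad\sum_{b,l}\E|x\xi_{ibl}|^s\to0 .
\end{equation}
Let $\bm\Psi=(\psi_{ii'})=\sum_b\cov(\bm\xi_{b0})$. We have $\|\cov(\bm\xi_{bl})\|\le C\Lambda_ND_b^2/T$. Together with the Cauchy--Schwarz inequality, this gives
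\begin{equation}\tag{A.3}\label{B3}
\sum_{b,l}\|\cov(\bm\xi_{bl})\|\le N^{o(1)},\qquad\max_{i\ne i'}|\psi_{ii'}|\le\varrho .
\end{equation}
The remaining steps use only \eqref{B1}--\eqref{B3}, the independence of the centered vectors $\bm\xi_{bl}$, and $2N\bar\Phi(x)\to\tau\in(0,\infty)$.

\medskip\noindent\textbf{Step 2.} \emph{Truncate.}

Choose $\epsilon\to0$ so slowly that $\epsilon\ge1/x$ and $\epsilon^{-s}\sum_{b,l}\E|x\xi_{ibl}|^s\to0$. Let $X_{ibl}$ be $x\xi_{ibl}1\{|x\xi_{ibl}|\le\epsilon\}$ minus its mean, so that $|X_{ibl}|\le2\epsilon$. Put $\bm X_{ib}=(X_{ib0},\dots,X_{ibk})'$ and $O_{ib}=\{\max_l|x\xi_{ibl}|>\epsilon\}$. Since $2<s\le k+1$,
\begin{equation}\tag{A.4}\label{trunc}
\sum_b\PP(O_{ib})+\sum_{b,l}\E\bigl\{|X_{ibl}-x\xi_{ibl}|+(X_{ibl}-x\xi_{ibl})^2+|X_{ibl}|^{k+1}\bigr\}\to0 .
\end{equation}
Moreover,
\[
\sum_b\E X_{ib0}^2=x^2+o(1),\quad\sum_b\E X_{ib0}X_{i'b0}=x^2\{\psi_{ii'}+o(1)\},\quad\sum_b\E\|\bm X_{ib}\|^2\le Cx^2 .
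\]
Let $L_i(u)=\sum_bG(u\bm X_{ib})$ and $\nu_i=\sum_b1_{O_{ib}}$. For $|u|\le3$, consider the difference
\[
G(ux\bm Y_{ib})-ux\mu_{ib}-G(u\bm X_{ib}).
\]
On $O_{ib}$ its absolute value is at most one. Off $O_{ib}$, we use \eqref{equiv} and the fact that $G$ is Lipschitz on the cube. The absolute value is then at most $C\sum_l\{x|\rho_{ibl}|+\E(|x\xi_{ibl}|;|x\xi_{ibl}|>\epsilon)\}$. Summing over $b$ and using \eqref{B1}, we find a nonrandom $\eta_N\to0$ with
\begin{equation}\tag{A.5}\label{compare}
\sup_{|u|\le3}|\cL_i(ux)-L_i(u)|\le\eta_N+\nu_i .
\end{equation}

\medskip\noindent\textbf{Step 3.} \emph{Set up the change of measure.}

Drop the indices $i,b$, and put $\Xi=(X_0-X_1)(X_0-X_2)$, so that $\E\Xi=\E X_0^2$. Uniformly in $|u|\le3$,
\begin{equation}\tag{A.6}\label{taylor}
G(u\bm X)=uX_0-u^2\Xi/2+O(\|\bm X\|^3).
\end{equation}
Since $X_0,\dots,X_k$ are independent and centered,
\begin{equation}\tag{A.7}\label{lr}
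\E\{g(u\bm X)|X_0\}=e^{uX_0}\sum_{j=0}^k\phi_j(uX_0)^j=1+uX_0+O(|X_0|^{k+1}).
\end{equation}
Both expansions may be differentiated twice in $u$ with the same remainder bounds.

Let $\QQ_u$ be the probability measure with density proportional to $e^{L_i(u)}$. By \eqref{trunc} and \eqref{lr},
\[
\E e^{L_i(u)}=1+o(1),\qquad\E_{\QQ_u}L_i'(u)=\frac{d}{du}\log\E e^{L_i(u)}=o(1).
\]
By \eqref{taylor}, the continuous function $\mathcal M_i(u)=\E_{\QQ_u}L_i(u)$ equals $x^2\{u^2/2+o(1)\}$. For each $c\in[x^2/8,x^2]$ we can therefore choose $u_c=\sqrt{2c}/x+o(1)$ with $\mathcal M_i(u_c)=c$.

Let $\QQ$ be any measure under which the blocks are independent, each with density $1+O(\epsilon)$ relative to $\PP$. Then $|\E_\QQ G(u\bm X)|\le C\epsilon\E\|\bm X\|$, and \eqref{taylor} gives
\begin{equation}\tag{A.8}\label{covar}
\cov_\QQ\{L_i(u),L_{i'}(u')\}=x^2\{uu'\psi_{ii'}+o(1)\}.
\end{equation}

Finally, define
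\[
\cC_i=\bigl\{|L_i''(u)+x^2|\le\epsilon^{1/2}x^2\text{ for all }|u|\le3\bigr\}.
\]
We have $L_i''(u)=-\sum_b\Xi_{ib}+O(\epsilon\sum_b\|\bm X_{ib}\|^2)$. Both sums have terms bounded by $C\epsilon^2$ and variance at most $C\epsilon^2x^2$. Bernstein's inequality gives $\PP(\cC_i^c)\le Ce^{-c_0x^2/\epsilon}$, which is smaller than every power of $1/N$.

\medskip\noindent\textbf{Step 4.} \emph{Show that, uniformly in $c\in[x^2/8,x^2]$,}
\begin{equation}\tag{A.9}\label{tail}
\PP\{L_i(u_c)>c\}\sim\PP\Bigl\{\sup_{0\le u\le3}L_i(u)>c\Bigr\}\sim\Pi(c):=\frac{e^{-c}}{\sqrt{4\pi c}} .
\end{equation}

Write $\QQ=\QQ_{u_c}$ and $S=L_i(u_c)-c$. Under $\QQ$, the variable $S$ has mean zero and variance $2c\{1+o(1)\}$. For fixed $\eta\ge0$, Lemma \ref{local}(ii) gives
\[
\PP(S>-\eta)=\{1+o(1)\}e^{-c}\E_\QQ(e^{-S};S>-\eta)=\{1+o(1)\}e^\eta\Pi(c).
\]
It remains to prove, for each $\eta>0$, that the event
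\[
\mathcal D=\cC_i\cap\Bigl\{S\le-\eta,\ \sup_{0\le u\le3}L_i(u)>c\Bigr\}
\]
has probability $o\{\Pi(c)\}$.

On $\cC_i$ we have $L_i(u)=uL_i'(0)-\{1+o(1)\}u^2x^2/2$. On $\mathcal D$ this forces $L_i'(0)\ge\{1-o(1)\}x\sqrt{2c}$, and hence $|S|=o(x^2)$. Since $L_i''\le-x^2/2$, we also have $c<L_i(u_c)+L_i'(u_c)^2/x^2$. Put $V=\{L_i'(u_c)-S/u_c\}/x$. Then, on $\mathcal D$,
\[
|S|\le2V^2+2S^2/(u_cx)^2=2V^2+o(|S|),\qquad\text{so that}\qquad|S|\le4V^2 .
\]

By \eqref{taylor}, $V$ is a constant plus a sum of independent terms $V_b$ with $|V_b|\le C\|\bm X_{ib}\|^2/x$. Thus $\sum_b\E_\QQ V_b^2\le C\epsilon^2$. By Step 3, $\E_\QQ V=o(1/x)$.

Fix $A\ge8$ and let $\eta\le j\le x^2$. Then $A\sqrt j|V_b|\le CA\epsilon^2$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
\[
\log\E_\QQ e^{\pm A\sqrt jV}\le o(1)+CA^2j\epsilon^2 .
\]
After tilting $\QQ$ by $e^{\pm A\sqrt jV}$, formula \eqref{covar} and Lemma \ref{local}(i) still apply to $S$. Hence, for large $N$,
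\begin{align*}
\QQ\bigl(-j-1<S\le-j,\ |V|\ge\sqrt j/2\bigr)
&\le e^{-Aj/2}\sum_\pm\E_\QQ\bigl(e^{\pm A\sqrt jV};-j-1<S\le-j\bigr)\\
&\le Cx^{-1}e^{-Aj/4},
\end{align*}
where $C$ does not depend on $A$. Summing over $j=\eta,\eta+1,\dots$ gives
\[
\PP(\mathcal D)\le Ce^{-c}x^{-1}\sum_je^{j+1-Aj/4}\le Ce^{-(A/4-1)\eta}\,\Pi(c).
\]
Letting $A\to\infty$ proves \eqref{tail}.

The same argument applies to negative $u$. It follows that
\begin{equation}\tag{A.10}\label{shift}
\PP\Bigl\{\sup_{|u|\le3}L_i(u)>x^2/2-z\Bigr\}\le Ce^{2z}\bar\Phi(x)\qquad\text{for all }z\ge0 .
\end{equation}
Indeed, \eqref{tail} covers $z\le3x^2/8$, and for larger $z$ the right side exceeds one.

\medskip\noindent\textbf{Step 5.} \emph{Replace $\ell_i$ by sums of independent variables.}

Put $c_*=x^2/2+\eta_N$. For $a=(i,\pm)$, choose $u_a=\pm1+o(1)$ with $\mathcal M_i(u_a)=c_*$. Define
\[
L_a=L_i(u_a),\qquad B_a=\{L_a>c_*\},\qquad B_i=B_{(i,+)}\cup B_{(i,-)} .
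\]
On $\cC_i$ the function $L_i$ is concave and vanishes at zero, so the two events in the union are disjoint there. Thus $\PP(B_i)\sim2\bar\Phi(x)$. We discard $\cC_i^c$ and two further events of probability $o(1/N)$.

The first is $\{\nu_i\ge1,\ \sup_{|u|\le3}L_i(u)>x^2/2-\eta_N-\nu_i\}$. Let $J$ be the set of blocks for which $O_{ib}$ occurs, and consider each possible nonempty value of $J$. Deleting the blocks of $J$ changes $L_i$ by at most $|J|$, and makes it independent of $\bigcap_{b\in J}O_{ib}$. Applying \eqref{shift} with $z=\eta_N+3|J|$ bounds the probability of the event by
\[
C\bar\Phi(x)\sum_{J\ne\emptyset}\prod_{b\in J}e^6\PP(O_{ib})=o(1/N).
\]

The second is $\{\max_\pm\cL_i(\pm3x)\ge-1\}$. By \eqref{compare} and \eqref{taylor}, for either sign,
\begin{align*}
\PP\{\cL_i(\pm3x)\ge-1\}&\le C\,\E e^{\{L_i(\pm3)+\nu_i\}/2}\\
&\le C\prod_b\bigl\{1-\tfrac98\E X_{ib0}^2+C\epsilon\E\|\bm X_{ib}\|^2+\PP(O_{ib})\bigr\}\le e^{-x^2}.
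\end{align*}

Outside the discarded events,
\begin{equation}\tag{A.11}\label{sandwich}
B_i\subset\{\ell_i>x^2\}\subset\Bigl\{\nu_i=0,\ \sup_{|u|\le3}L_i(u)>x^2/2-\eta_N\Bigr\}.
\end{equation}
For the first inclusion, $B_a$ forces $\nu_i=0$, and concavity gives $L_i\ge0$ between $0$ and $u_a$. By \eqref{compare}, $\lambda=u_ax$ is then admissible in the definition of $\ell_i$, and $\cL_i(\lambda)>x^2/2$. For the second inclusion, every admissible $\lambda$ satisfies $|\lambda|\le3x$, and \eqref{compare} applies.

By \eqref{tail}, the last event in \eqref{sandwich} has probability at most $\{2+o(1)\}\bar\Phi(x)$. Hence $\{\ell_i>x^2\}$ and $B_i$ differ by an event of probability $o(1/N)$. It therefore suffices to show that $\sum_i1_{B_i}$ is asymptotically Poisson with mean $\tau$. By the method of factorial moments and the bound on $\PP(\cC_i^c)$, this follows if, for each fixed $\kappa\ge1$,
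\begin{equation}\tag{A.12}\label{moments}
\sum\PP(B_{a_1}\cap\dots\cap B_{a_\kappa})\to\tau^\kappa .
\end{equation}
The sum runs over ordered tuples $a_j=(i_j,\pm)$ with distinct assets $i_1,\dots,i_\kappa$.

\medskip\noindent\textbf{Step 6.} \emph{Show that most tuples behave as if independent.}

Write $g_{ab}=g(u_a\bm X_{ib})$. The function $g$ is affine in each of $y_1,\dots,y_k$. Setting these arguments to zero one at a time gives
\[
g(\bm y)=1+y_0+\sum_{l=1}^ky_lh_l(y_0,\dots,y_{l-1})+O(|y_0|^{k+1}),
\]
where the $h_l$ are bounded on the cube. Together with \eqref{trunc}, this yields
\[
g_{ab}-1=x\sum_{l=0}^k\xi_{ibl}h_{abl}+\Delta_{ab},\qquad\Delta:=\max_a\sum_b\E|\Delta_{ab}|\to0 .
\]
Here $|h_{abl}|\le C$, and the whole family $(h_{abl})_a$ is independent of $\bm\xi_{bl}$.

Fix the sign of $a$, and put $\bm\zeta_{bl}=(\xi_{ibl}h_{abl})_{i\le N}$. Conditioning on $(h_{abl})_a$ shows that $\E(\bm v'\bm\zeta_{bl})^2\le C\|\cov(\bm\xi_{bl})\|$ for every unit vector $\bm v$. Let $H_b$ be any random variables with $|H_b|\le1$ and $\sum_b\E H_b^2\le Cx^2$. Then $\|\E(\bm\zeta_{bl}H_b)\|^2\le C\|\cov(\bm\xi_{bl})\|\E H_b^2$. The Minkowski and Cauchy--Schwarz inequalities and \eqref{B3} give
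\[
\sum_i\Bigl\{x\sum_{b,l}|\E(\zeta_{ibl}H_b)|\Bigr\}^2\le Cx^4\sum_{b,l}\|\cov(\bm\xi_{bl})\|\le N^{o(1)}.
\]
Consequently, all but $N^{1/2+o(1)}$ indices $a$ satisfy
\begin{equation}\tag{A.13}\label{bessel}
\sum_b|\E\{(g_{ab}-1)H_b\}|\le N^{-1/4}+\Delta .
\end{equation}

Call a tuple \emph{regular} if, for every $j$, \eqref{bessel} holds for $a=a_j$ and for all sequences of the forms
\[
H_b=\prod_{j'\in J}(g_{a_{j'}b}-1)\quad(J\ne\emptyset),\qquad
H_b=g_{a_{j''}b}\log g_{a_{j''}b}\prod_{j'\in J}(g_{a_{j'}b}-1),
\]
where $j\notin J$ and $j''\notin J\cup\{j\}$. There are finitely many such sequences. They satisfy the required bounds and are determined by the entries other than $a_j$. Hence at most $N^{\kappa-1/2+o(1)}$ tuples are irregular.

For a regular tuple, let $\QQ$ have density proportional to $\exp(\sum_jL_{a_j})$. Expand products of the factors $1+(g_{a_jb}-1)$, and use \eqref{lr} and \eqref{bessel}. This gives
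\[
\sum_b\Bigl|\E\prod_jg_{a_jb}-1\Bigr|\to0,\qquad
\E_\QQ L_{a_j}=\sum_b\E(g_{a_jb}\log g_{a_jb})+o(1)=c_*+o(1).
\]
Taking $J=\{j'\}$ in the first form of $H_b$ shows that $\psi_{i_ji_{j'}}\to0$ for $j\ne j'$. By \eqref{covar}, the vector $\bm S=(L_{a_j}-c_*)_{j\le\kappa}$ therefore has covariance matrix $x^2\{\bm I+o(1)\}$ under $\QQ$. Lemma \ref{local}(ii) yields
\[
\PP\Bigl(\bigcap_jB_{a_j}\Bigr)=\{1+o(1)\}e^{-\kappa c_*}\E_\QQ(e^{-\bm 1'\bm S};\bm S>\bm 0)=\{1+o(1)\}\bar\Phi(x)^\kappa .
\]
This is uniform over regular tuples, since the argument applies to any sequence of them. There are $\{1+o(1)\}(2N)^\kappa$ regular tuples, so they contribute $\tau^\kappa+o(1)$ to \eqref{moments}.

\medskip\noindent\textbf{Step 7.} \emph{Bound the irregular tuples.}

For any tuple and any $\omega_1,\dots,\omega_\kappa\in[0,1]$, \eqref{taylor} gives
\[
\log\E\exp\Bigl(\sum_j\omega_jL_{a_j}\Bigr)\le\frac{x^2}2\Bigl\{\sum_{j,j'}\omega_j\omega_{j'}|\psi_{i_ji_{j'}}|-\sum_j\omega_j+o(1)\Bigr\}.
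\]
Markov's inequality then shows that
\begin{equation}\tag{A.14}\label{chernoff}
\frac{\log\PP(\bigcap_jB_{a_j})}{\log N}\le\sum_{j,j'}\omega_j\omega_{j'}|\psi_{i_ji_{j'}}|-2\sum_j\omega_j+o(1).
\end{equation}

Fix $\eta>0$ with $\kappa^2\eta<\min\{1/2,(1-\varrho)/(1+\varrho)\}$. Join $i$ and $i'$ by an edge if $|\psi_{ii'}|>\eta$. Since $\sum_{i'}\psi_{ii'}^2\le\|\bm\Psi\|$, all degrees are at most $N^{o(1)}$.

For a tuple without edges, take every $\omega_j=1$ in \eqref{chernoff}. Its probability is at most $N^{-\kappa+\kappa^2\eta+o(1)}$. The irregular tuples without edges thus contribute at most $N^{-1/2+\kappa^2\eta+o(1)}\to0$.

There are at most $N^{\kappa'+o(1)}$ tuples with $\kappa'<\kappa$ connected components. For such a tuple, give weight $1/(1+\varrho)$ to two members of one component. Give weight one to a single member of each other component, and weight zero to the rest. The right side of \eqref{chernoff} is then at most
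\[
-(\kappa'-1)-2/(1+\varrho)+\kappa^2\eta+o(1).
\]
These tuples contribute at most $N^{-(1-\varrho)/(1+\varrho)+\kappa^2\eta+o(1)}\to0$. This proves \eqref{moments} and the theorem.\qed

\subsection{Proof of Proposition \ref{power}}\label{pf:power}

Let $x^2$ be the critical value. After decreasing $\eta$, some asset has $|\Theta|\ge(1+\eta)x$, where $\Theta=T\delta_i^0/v_i$. Suppose that $\Theta>0$; otherwise use negative $u$ below. We can write $\mu_{ib}=\Theta D_b/T+\mu_{ib}^0$, where the $\mu_{ib}^0$ satisfy \eqref{B1}.

Put $u_*=(1+\eta)x/\Theta\le1$. For $0\le u\le u_*$ we have $ux\Theta D_b/T\le Cx^2T^{1/s-1}\to0$. The derivation of \eqref{compare} therefore gives $\cL_i(ux)=ux\Theta+L_i(u)+o(1)$ on $\{\nu_i=0\}$, uniformly in these $u$.

With probability tending to one, $\nu_i=0$, the event $\cC_i$ holds, and $|L_i'(0)|\le x^{3/2}$. Using $u^2\le u$, we then obtain
\[
\cL_i(ux)\ge ux\Theta\Bigl\{1-\frac1{2(1+\eta)}-o(1)\Bigr\}-o(1),\qquad0\le u\le u_* .
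\]
Thus $u_*x$ is admissible, and $\ell_i\ge\{1+2\eta-o(1)\}x^2$. The last assertion follows from $\var(\widehat\delta_i|\bm f)=v_i^2/T^2\le C\sigma_i^2/T$.\qed

\subsection{Proof of Theorem \ref{lower}}

(i) The test is asset-by-asset by construction. Under $\PP_0$ the assumptions of Theorem \ref{main} hold, the last of them by Lemma \ref{design}. Condition on factor values with $\sum_bD_b^{3s/2}\le KT$, and let $x^2$ be the critical value. Step 5 gives $\sum_i\PP_0(\ell_i>x^2)\to-\log(1-\gamma)$.

Let $Z_i=\sum_b\xi_{ib0}\sim N(0,1)$. On $\{\nu_i=0\}$ we have $L_i'(0)=xZ_i+o(1)$. By \eqref{sandwich} and the definition of $\cC_i$, the event $\ell_i>x^2$ implies $|Z_i|\ge\{1-o(1)\}x$, except on an event of probability $o(1/N)$.

By \eqref{weights}, $\cov(Z_i,\sqrt T\bar R_i)=\sqrt T/v_i\ge c_2$ for a constant $c_2>0$. The residual from regressing $\sqrt T\bar R_i$ on $Z_i$ is centered normal, is independent of $Z_i$, and has variance at most one. Therefore
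\[
\PP_0\bigl(\ell_i>x^2,\ \sqrt T|\bar R_i|<c_2x/2\bigr)\le N^{-1+o(1)}\bar\Phi(c_2x/3)+o(1/N)=o(1/N).
\]
Hence the test is informative.

\medskip
(ii) Put $\delta_*=c_1\sqrt{\log N/T}$ and $\mathcal R_i^*=\mathcal R_i(\bm f)\cap\{|\bar R_i|\ge\delta_*\}$, and fix a large constant $A$. We construct mixtures of null models under which the rejection probability is at least $1-\exp(-e^A\pi_0/3)-o(1)$. Some member of each mixture has at least that rejection probability, and $A$ is arbitrary, so this will prove the claim. Let $\varsigma_1,\dots,\varsigma_N$ be independent uniform signs. In all the models below, Assumption \ref{A4} follows from Lemma \ref{design}.

\emph{Case 1: $\vartheta=1-2/q$.} Take the factors of $\PP_0$ and zero coefficients. Put $\epsilon=A/T$ and $\mu=2A/(T\delta_*)$. Let the variables $\varsigma_ie_{it}$ be i.i.d., equal to a $N(\mu,1)$ variable with probability $1-\epsilon$, and to $-(1-\epsilon)\mu/\epsilon$ otherwise. They have mean zero and variance at least $1-\epsilon$. Their $q$th absolute moment is at most
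\[
C+\epsilon(2/\delta_*)^q=C+A(2/c_1)^qT^{q/2-1}(\log N)^{-q/2},
\]
which is bounded.

After averaging over $\varsigma_i$, the law of $\bm R_{i\cdot}$ dominates the measure with density
\[
(1-\epsilon)^Te^{-T\mu^2/2}\cosh(T\mu\bar R_i)
\]
relative to $N(\bm 0,\bm I)$. Since $T\mu^2\to0$, this density eventually exceeds $e^A/3$ on $\mathcal R_i^*$. The assets are independent, so the rejection probability given $\bm f$ is at least $1-\exp\{-e^A\pi(\bm f)/3\}$.

\emph{Case 2: $\vartheta=2/p-1$.} Put $\mu=4A/(T\delta_*)$. For signs $\chi_1,\dots,\chi_T$, let
\[
\alpha_{it}=0,\qquad\beta_{it}=\varsigma_i\mu\chi_t,\qquad f_t=\chi_t\zeta_t .
\]
Here the $\zeta_t$ are i.i.d.\ signs with mean $1/2$, and the errors are i.i.d.\ $N(0,1)$ and independent of the $\zeta_t$. The loadings are H\"older of order $1/p$ in $t/T$ with constant
\[
2\mu T^{1/p}=8Ac_1^{-1}T^{1/p-1/2}(\log N)^{-1/2},
\]
which is bounded.

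Now draw the $\chi_t$ independently and uniformly. Then $\bm f$ has its $\PP_0$-law and is independent of $\bm\zeta=(\zeta_t)_{t\le T}$, and $R_{it}=\varsigma_i\mu\zeta_t+e_{it}$. Given $(\bm f,\bm\zeta)$, the assets are independent. Each has density $e^{-T\mu^2/2}\cosh(\mu\bm\zeta'\bm R_{i\cdot})$ relative to $N(\bm 0,\bm I)$.

Suppose that $\pi(\bm f)\ge\pi_0$. Let $\nu$ be the probability measure on $\mathbb R^T$ with density $\sum_i1_{\mathcal R_i^*}/\pi(\bm f)\le N/\pi_0$ relative to $N(\bm 0,\bm I)$. Put $\bm m=\E_\nu\{\mathrm{sign}(\bm 1'\bm R)\bm R\}$, so that $\bm 1'\bm m\ge T\delta_*$. With $\bm v=\bm m/\|\bm m\|$, Jensen's inequality gives
\[
e^{\|\bm m\|^2/4}\le\E_\nu e^{(\bm v'\bm R)^2/4}\le\sqrt2N/\pi_0 .
\]
Given $\bm f$, the variable $\bm\zeta'\bm m$ thus has mean at least $T\delta_*/2$ and variance $O(\log N)=o(T^2\delta_*^2)$. So $\mu\bm\zeta'\bm m\ge A$ with probability tending to one. In that case, a second application of Jensen's inequality gives, for large $N$,
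\[
\sum_i\PP(\bm R_{i\cdot}\in\mathcal R_i^*\,|\,\bm f,\bm\zeta)\ge\tfrac12e^{-T\mu^2/2}\pi(\bm f)e^{\mu\bm\zeta'\bm m}\ge e^A\pi_0/3 .
\]
The conditional independence of the assets completes the proof.\qed

\subsection{Proof of Theorem \ref{indep}}

Condition on factor values with $\sum_bD_b^{3s/2}\le KT$, and take $x$ as in Section \ref{pf:main}. Independently for each $t$, let $\bm e_t^*$ equal $\bm e_t$ with probability $1/2$, and an independent copy of it otherwise. Let $M_{NT}^*$ be the statistic computed from these errors. Put $I=1\{M_{NT}\le x^2\}$ and $I^*=1\{M_{NT}^*\le x^2\}$.

Stack the original and resampled assets. This array of dimension $2N$ has independent windows and satisfies \eqref{B1}--\eqref{B3}, with $\varrho$ replaced by $\max\{\varrho,1/2\}$. Steps 2--7 give $\E(II^*)\to e^{-2\tau}$, and hence $\cov(I,I^*)\to0$.

Let $I=\sum_JI_J$ be the orthogonal Hoeffding decomposition in $\bm e_1,\dots,\bm e_T$. Then
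\[
\cov(I,I^*)=\sum_{J\ne\emptyset}2^{-|J|}\E I_J^2 .
\]
Let $\varphi$ be bounded by one and Lipschitz with constant one. The components $\varphi_J$ of $\varphi(U)$ satisfy $\sum_J|J|\E\varphi_J^2=\mathcal I\{\varphi(U)\}\le\mathcal I(U)$. Splitting at $|J|=A$ gives
\[
|\cov\{I,\varphi(U)\}|\le\{2^A\cov(I,I^*)\}^{1/2}+\{\mathcal I(U)/A\}^{1/2}.
\]
Since $A$ is arbitrary and $\mathcal I(U)=O_p(1)$, the conditional covariance tends to zero in probability. Also $\E(I|\bm f)\to F(y)$ in probability. Removing the conditioning, we obtain $\E\{I\varphi(\widehat U)\}\to F(y)\int\varphi\,dF_U$. Approximating the indicator of $(-\infty,u]$ by Lipschitz functions proves the theorem.\qed

\subsection{Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{design}]
Let $\tau_t$ be the smallest $j$ with $\lambda_{\min}(\bm\Gamma_{\{t,\dots,t+j-1\}})\ge m$, or $T-t+1$ if there is no such $j\le T-t+1$. Put $\omega=3s/2-1$. If $t$ is the $j$th date from the end of a window $W$, complete or not, then $\tau_t\ge j$. Hence $|W|^{\omega+1}\le C\sum_{t\in W}\tau_t^\omega$. Each block contains at most $2k+2$ windows, so
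\[
\sum_bD_b^{3s/2}\le C\sum_t\tau_t^\omega .
\]

Choose $\eta\in(0,1)$ with $a(1-\eta)>\omega$. For large $j\le T-t$, select $J=\lfloor j^\eta\rfloor$ dates in $\{t,\dots,t+j-1\}$, spaced $j_0=\lfloor j^{1-\eta}\rfloor$ apart. If $\tau_t>j$, some entry of their matrix $\bm\Gamma$ differs from its mean by at least $c_0J/(2d+2)$. Each entry is a sum of $J$ variables bounded by one.

Center each variable at its conditional mean given the earlier selected dates, and apply Azuma's inequality to the resulting martingale. By the covariance inequality of \citet{Ibr62}, each conditional mean is within $4\varpi(j_0)$ of the unconditional mean in $L^1$. Markov's inequality then gives
\[
\PP(\tau_t>j)\le Ce^{-J/C}+C\varpi(j_0)\le Cj^{-a(1-\eta)} .
\]
Thus the variables $\tau_t^\omega$ are uniformly integrable.

For fixed $A$, the variable $\min(\tau_t,A)^\omega$ is bounded and depends on at most $A$ consecutive factors. By the same covariance inequality, the variance of its average over $t$ tends to zero. Letting $A\to\infty$ shows that $T^{-1}\sum_t(\tau_t^\omega-\E\tau_t^\omega)\to0$ in probability, which proves the lemma.
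\end{proof}

\begin{lemma}\label{local}
Let $\bm S$ be a constant vector plus a sum of independent random vectors in $\mathbb R^\kappa$, each of norm at most $\epsilon\to0$. Suppose that $\lambda_{\min}\{\cov(\bm S)\}\ge c_0x^2$ and $x\to\infty$.

(i) Eventually $\sup_{\bm v}\PP(\bm S\in\bm v+[0,1]^\kappa)\le Cx^{-\kappa}$, where $C$ depends only on $c_0$ and $\kappa$.

(ii) If $\E\bm S=o(x)$ and $x^{-2}\cov(\bm S)\to\bm I$, then $x^\kappa\E(e^{-\bm 1'\bm S};\bm S>\bm 0)\to(2\pi)^{-\kappa/2}$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $\bm S$. Symmetrize each summand and use $\cos z\le1-z^2/3$ for $|z|\le1$. This gives
\[
|\varphi(\bm\omega)|\le\exp(-c_0x^2\|\bm\omega\|^2/3)\qquad\text{for }\|\bm\omega\|\le1/(2\epsilon).
\]
Let $\bm\zeta$ be independent of $\bm S$, with characteristic function supported in the unit ball. For fixed $A\ge1$, Fourier inversion shows that $\bm S+\bm\zeta/A$ eventually has a density $p_A\le Cx^{-\kappa}$. Taking $A=1$, and a ball that contains $\bm\zeta$ with probability at least $1/2$, proves (i).

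In (ii), the central limit theorem gives $\varphi(\bm\omega/x)\to e^{-\|\bm\omega\|^2/2}$. By dominated convergence, $x^\kappa p_A\to(2\pi)^{-\kappa/2}$ pointwise. For a Lipschitz function $h$ with compact support, part (i) gives
\[
x^\kappa|\E h(\bm S+\bm\zeta/A)-\E h(\bm S)|\le C_h\E\min(1,\|\bm\zeta\|/A).
\]
Letting $A\to\infty$, we see that $x^\kappa$ times the law of $\bm S$ converges vaguely to $(2\pi)^{-\kappa/2}$ times Lebesgue measure. The function $e^{-\bm 1'\bm v}1\{\bm v>\bm 0\}$ is continuous almost everywhere and has integral one. By (i), distant unit cubes contribute a uniformly small amount to its integral, and (ii) follows.
\end{proof}

\end{document}
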